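# Sharp Perturbation Thresholds for Trained Generative Models of Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological flow models generate graph signals by adding a learned vector field to a smoothing graph filter. Existing stability bounds treat these two components separately, although training makes the first depend on the second. We ask how large a graph error the *trained* model tolerates. For a filter of gain $a$ and an exactly trained field whose stability constant is small relative to $a$, the threshold is $e^{-a/2}$, up to constants. This holds on every connected non-bipartite graph and for every Gaussian smoothing of a compactly supported target. For a generic finite training set, an edge reweighting of this size collapses the generator onto two samples. At smoothness level $\eta$, heat diffusion therefore tolerates errors of size $e^{-\Theta(1/\eta)}$, while the best tolerance is of order $\eta^{1/4}$. We solve the filter design program of Schmidt and Mateos in closed form for all orders above $1.6/\sqrt\eta$, and show that its solution attains this optimum. Finally, rescaling the training paths removes the exponential sensitivity without changing any sample generated on the nominal graph.

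## 1. Introduction

Generative models for signals on a network can use its topology through their reference dynamics. Topological Schrödinger bridges [1] and topological flow matching [2] let a graph filter smooth the signal, while a learned vector field steers it toward the data. Such a model is trained on one estimate of the graph, and it may later be run on another.

Schmidt and Mateos [3] bounded the resulting Wasserstein error, building on stability results for graph neural networks (GNNs) [4] and GNN flows [5]. Their bound involves constants of the filter and constants of the learned field. Holding the latter fixed, they design the filter by a semi-infinite linear program. A sequel [6] refines the objective and shows that its optimum is attained at finite order. These error estimates are upper bounds of Grönwall type, as are the flow matching estimates of [7].

However, the learned field cannot stay fixed when the filter changes, since it must undo whatever smoothing the data do not call for. This raises the question we study: *how large a graph error does the model tolerate after training, and which filter tolerates the most?* The answer is set by a bottleneck. At mid-time, the training paths shrink the most damped frequency by a factor $e^{-a/2}$, where $a$ is the norm of the filter, and the trained field then expands it again. A graph error leaks the undamped frequency into this bottleneck.

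In Section 3 we prove that the tolerance is of order $e^{-a/2}$, whereas the bound of [3] certifies at best $e^{-2a}$. To our knowledge, these are the first matching upper and lower bounds for such trained models. We also prove a collapse theorem for finite training sets; memorization under velocity errors is studied for scalar schedules in [8]. In Section 4 we solve the program of [3] with Legendre polynomials and show that its solution has optimal tolerance. The same filter solves the refined problem of [6] at order $O(\eta^{-1/2})$, improving the order $O(\eta^{-1}\ln\ln(1/\eta))$ guaranteed there. We then remove the bottleneck by rescaling the paths. The freedom to rescale a schedule is well known [9], and schedule design is studied in [10, 11]. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Graph Signals and Perturbations

Let $\mathcal G$ be a connected, non-bipartite graph on $N$ nodes, without self-loops, with symmetric nonnegative weight matrix $W$ and degree matrix $D$. Its normalized Laplacian $L=I-D^{-1/2}WD^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N<2$, with $\lambda_N>1$. Fix orthonormal eigenvectors $v_1,\dots,v_N$, with $v_1=D^{1/2}\mathbf 1/\|D^{1/2}\mathbf 1\|$. Norms are Euclidean or spectral.

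An *$\varepsilon$-reweighting*, for $\varepsilon\le1/2$, is a graph with $|\tilde W_{ij}-W_{ij}|\le\varepsilon W_{ij}$. Its normalized Laplacian satisfies $\|\tilde L-L\|=O(\varepsilon)$ and $v_1^\top\tilde Lv_1=O(\varepsilon^2)$. Solving for $E$ in the eigenbasis gives
$$\tilde L=L+\tfrac12(EL+LE)+O(\varepsilon^2),\qquad \|E\|=O(\varepsilon).$$
Reweightings thus fit the relative model of [3, 4] to first order, and they are actual graphs.

### 2.2. Smoothing Filters

Following [3], a polynomial $h$ is *$\eta$-smoothing* if
$$h(0)=0,\qquad h(\lambda)\le\min\{0,\tfrac12\ln(\eta/\lambda)\}\quad\text{for }\lambda\in(0,2].\tag{1}$$
The design problem of [3] is
$$\text{minimize}\quad\rho(h):=\max_{\lambda\in[0,2]}|\lambda h'(\lambda)|\quad\text{subject to (1) and }\deg h\le K.\tag{2}$$
Write $a_i=-h(\lambda_i)$. The *gain* is $a=\|h(L)\|$, and $k$ denotes an index with $a_k=a$. Then $a_1=0$ and
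$$a_i\ge\tfrac12\ln(\lambda_2/\eta)\quad(i\ge2),\qquad a\ge\tfrac12\ln(1/\eta).\tag{3}$$

### 2.3. Topological Flow Matching

The source is $p_0=\mathcal N(0,I)$. The target is $p_1=\mu*\mathcal N(0,s^2I)$, where $s\ge0$ and $\mu$ is a probability measure supported in $\{\|y\|\le R\}$. As in the experiments of [3], there is no diffusion term, and the endpoints $\bar x_0\sim p_0$ and $\bar x_1\sim p_1$ are independent.

Training uses the path between these endpoints that minimizes the control energy $\int_0^1\|\dot x_t-h(L)x_t\|^2dt$ [2]. It is $\bar x_t=A_t\bar x_0+B_t\bar x_1$, where $A_t$ and $B_t$ are diagonal in the basis $(v_i)$, with entries
$$\alpha_i(t)=\frac{\sinh(a_i(1-t))}{\sinh a_i},\qquad\beta_i(t)=\alpha_i(1-t).$$
When $a_i=0$, we read $\alpha_i(t)=1-t$. A field $u$ is *exactly trained* if it minimizes the flow matching loss on the nominal graph, that is,
$$h(L)x+u_t(x;L)=b_t(x):=\mathbb E[\dot{\bar x}_t\mid\bar x_t=x].$$
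The solution of $\dot x_t=b_t(x_t)$ with $x_0\sim p_0$ then has the law of $\bar x_t$ at each time [12].

## 3. Stability Properties

### 3.1. Problem Formulation

On an $\varepsilon$-reweighting, the model follows
$$\dot{\tilde x}_t=b_t(\tilde x_t)+e_t(\tilde x_t),\qquad\tilde x_0=x_0,\qquad e_t(x)=\Delta x+r_t(x),$$
where $\Delta=h(\tilde L)-h(L)$ and $r_t(x)=u_t(x;\tilde L)-u_t(x;L)$. No architecture is assumed. We take $r$ continuous, locally Lipschitz in $x$, and such that
$$\|r_t(x)\|\le\Gamma_u\,\varepsilon\,(1+\|x\|).$$
Thus $\Gamma_u$ plays the role of the stability constant of the learned field in [3]. It vanishes for a network that does not read the graph.

Fix $\Lambda\ge2$. Throughout this section, $h$ is $\eta$-smoothing, $u$ is exactly trained, and
$$\rho(h)\le\Lambda a,\qquad\Gamma_u\le\Lambda a.\tag{4}$$
We take $\eta$ small enough that $a\ge2$. Constants may depend on $\mathcal G$, $p_1$, $\Lambda$ and any parameters declared fixed. They never depend on $\eta$, the filter, its order or the field.

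For $s>0$, define the worst-case error and the *tolerance* at level $\tau>0$ by
$$\operatorname{Err}(\varepsilon)=\sup_{\tilde L}\min_{P}W_2\big(\operatorname{law}(P^\top\tilde x_1),p_1\big),\qquad\varepsilon_\tau=\sup\{\varepsilon:\operatorname{Err}(\varepsilon)\le\tau\}.$$
Here $\tilde L$ ranges over $\varepsilon$-reweightings and $P$ over permutation matrices.

### 3.2. The Mid-Time Bottleneck

We first find a reweighting that couples $v_1$ to the most damped frequency.

**Lemma 1.** *(i) Every $\varepsilon$-reweighting has $\|\Delta\|\le Ca\varepsilon$. (ii) For small $\theta>0$, there is an $O(\theta)$-reweighting $L_\theta$ for which $\Delta v_1=a\theta v_k+O(a\theta^2)$.*

*Proof.* (i) By the Courant–Fischer theorem, the spectra of $L$ and $\tilde L$ lie in $\{0\}\cup[\lambda_2/3,2]$. On the interval, $|h'|\le3\Lambda a/\lambda_2$. Since $|h(\lambda_k)|=a$ and $h(0)=0$, the function $h$ is $Ca$-Lipschitz on the whole set. For eigenpairs $(\tilde\lambda_i,\tilde v_i)$ of $\tilde L$,
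$$|\tilde v_i^\top\Delta v_j|=|h(\tilde\lambda_i)-h(\lambda_j)|\,|\tilde v_i^\top v_j|\le Ca\,|\tilde v_i^\top(\tilde L-L)v_j|.$$
Summing squares proves the claim.

(ii) Set
$$\phi=\frac{2\|D^{1/2}\mathbf 1\|}{2-\lambda_k}D^{-1/2}v_k,\qquad\tilde W_{ij}=W_{ij}\big(1+\theta(\phi_i+\phi_j)\big).$$
Since $W\phi=(1-\lambda_k)D\phi$, the new degrees are $D_{ii}(1+\theta(2-\lambda_k)\phi_i)$. Hence $\ker L_\theta$ contains a vector $v_1+\theta v_k+O(\theta^2)$, which $h(L_\theta)$ annihilates. By (i),
$$\Delta v_1=h(L_\theta)v_1=-\theta h(L_\theta)v_k+O(a\theta^2)=a\theta v_k+O(a\theta^2).\qquad\square$$

Next we normalize the dynamics. Let $Q_t$ and $S_t$ be diagonal in the basis $(v_i)$, with entries
$$q_i=(\alpha_i^2+s^2\beta_i^2)^{1/2},\qquad S_i=\beta_i/q_i.$$
Put $\bar s=\max\{1,s\}$, $t_\sigma=\frac12+\sigma/a$, and $J(t)=\int_0^tdt'/q_k(t')$. The following facts come from the monotonicity of $x\coth x$ and the identity $\alpha_i(t)=e^{-a_it}(1-e^{-2a_i(1-t)})/(1-e^{-2a_i})$.

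* **(F1)** Both $\alpha_i$ and $\beta_i$ are nonincreasing in $a_i$. Thus $\alpha_i+\beta_i\le1$, $\|Q_t\|\le\bar s$ and $\|Q_t^{-1}\|=1/q_k(t)$. Also, $q_i\le(1+s)e^{-a_i/4}$ on $[\frac14,\frac34]$.
* **(F2)** Each $S_i$ increases from $0$ to $1/s$, and $S_i\le1$ on $[0,\frac12]$. If $s=0$, then $\|S_t\|=S_k(t)$ for $t\ge\frac12$, and $e^{2T}\le S_k(t_T)\le2e^{2T}$ for $0\le T\le a/2-1$.
* **(F3)** For $0\le t_\sigma\le1-1/a$, we have $J(t_\sigma)\le2e^{a/2+\sigma}/a$. If $s>0$ and $0\le T\le a/2$, then $J(1)-J(t_T)\le2e^{a/2-T}/(sa)$.
* **(F4)** As $a\to\infty$, $e^{a/2}q_k(t_\sigma)\to(e^{-2\sigma}+s^2e^{2\sigma})^{1/2}$, locally uniformly in $\sigma$.

**Lemma 2.** *Let $m_t(z)$ be the mean of the probability measure proportional to $e^{-\|z-S_ty\|^2/2}\mu(dy)$. Then $\tilde z_t=Q_t^{-1}\tilde x_t$ satisfies*
$$\tilde z_t=x_0+\int_0^t\dot S_{t'}m_{t'}(\tilde z_{t'})\,dt'+\Xi_t,\qquad\Xi_t:=\int_0^tQ_{t'}^{-1}e_{t'}(\tilde x_{t'})\,dt'.\tag{5}$$
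*The nominal state $z_t=Q_t^{-1}x_t$ satisfies (5) with $\Xi=0$. Moreover, $\|m_t\|\le R$ and $m_t$ is $R^2\|S_t\|$-Lipschitz.*

*Proof.* Write $\bar x_1=y+sn$, with $y\sim\mu$ and $n$ standard Gaussian. Given $y$, the coordinates of $\bar x_t-B_ty$ are independent centered Gaussian processes with variances $q_i^2$. Gaussian regression gives
$$\mathbb E[\dot{\bar x}_t\mid\bar x_t,y]=\dot B_ty+\dot Q_tQ_t^{-1}(\bar x_t-B_ty).$$
Averaging over $y$ given $\bar x_t$ yields
$$b_t(x)=\dot Q_tQ_t^{-1}x+Q_t\dot S_t\,m_t(Q_t^{-1}x),\tag{6}$$
which implies (5). The Jacobian of $m_t$ is the posterior covariance times $S_t$. $\square$

**Lemma 3.** *Suppose $\|e_t(x)\|\le\delta(1+\|x\|)$. Then for $t<1$, and also for $t=1$ if $s>0$,*
$$1+\|\tilde x_t\|\le Z,\qquad\|\tilde z_t-z_t\|\le e^{NR^2\|S_t\|^2}\delta J(t)Z.$$
*Here $Z=(1+\bar s\|x_0\|+R\sqrt N)e^{\bar s\delta J(1)}$ if $s>0$, and $Z=(1+\|x_0\|+R\sqrt N)e^{\delta}$ if $s=0$.*

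*Proof.* The $i$th coordinate of the first integral in (5) has magnitude at most $RS_i(t)$, and $q_iS_i\le1$. Multiplying (5) by $Q_t$ gives
$$\|\tilde x_t\|\le\bar s\|x_0\|+R\sqrt N+\delta\int_0^t\|Q_tQ_{t'}^{-1}\|(1+\|\tilde x_{t'}\|)\,dt'.$$
The matrix norm is at most $\bar s/q_k(t')$. If $s=0$, it is at most $1$, since each $\alpha_i$ decreases in time. Grönwall's inequality gives the first bound.

For the second, subtract the two versions of (5) and apply Grönwall's inequality again. Use $\|\Xi_t\|\le\delta J(t)Z$ and $\int_0^t\|\dot S\|\|S\|\le\|S_t\|\sum_iS_i(t)\le N\|S_t\|^2$. $\square$

Let $\zeta=\langle v_1,x_{1/2}\rangle$, computed on the nominal trajectory. It has the law of $\frac12\langle v_1,\bar x_0+\bar x_1\rangle$, whose density is at most $1$. Hence
$$\Pr(|\zeta|\le\zeta_0)\le2\zeta_0\quad\text{for all }\zeta_0>0.\tag{7}$$
Define $I_s(\sigma)=\int_{-\infty}^\sigma(e^{-2w}+s^2e^{2w})^{-1/2}dw$. Then $I_0(\sigma)=e^\sigma$, and $I_s(\infty)$ is finite for $s>0$.

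**Lemma 4.** *Fix $M,T,R_0>0$, and run the model on $L_\theta$ with $\theta=Me^{-a/2}$. As $\eta\to0$, uniformly in $h$, $u$, $\|x_0\|\le R_0$ and $|\sigma|\le T$,*
$$\tilde x_{t_\sigma}=\zeta v_1+o(1),\qquad\int_0^{t_\sigma}Q_t^{-1}\Delta\tilde x_t\,dt=M\zeta I_s(\sigma)v_k+o(1).\tag{8}$$
*Consequently,*
$$\Xi_{t_\sigma}=M\zeta I_s(\sigma)v_k+o(1)+O(\Gamma_u/a).\tag{9}$$
*If $s>0$, the last two formulas also hold with $t_\sigma$ replaced by $1$ and $\sigma$ by $\infty$.*

*Proof.* By Lemma 1 and (4), Lemma 3 applies with $\delta=O(ae^{-a/2})$. By (F3), $Z=O(1)$. Then (5) and (F2) show that $\tilde z_t=O(1)$ for $t\le t_T$. By (F1) and (3), the coordinates $i\ge2$ of $\tilde x_{t_\sigma}=Q_{t_\sigma}\tilde z_{t_\sigma}$ are $o(1)$.

At time $\frac12-a^{-1/2}$, Lemma 3 and (F3) give $\|\tilde z-z\|=O(e^{-\sqrt a})$. On $[\frac14,\frac34]$, the first coordinates of $z$ and $\tilde z$ have bounded derivatives, because $a_1=0$. Therefore $\langle v_1,\tilde z_{t_\sigma}\rangle=\langle v_1,z_{1/2}\rangle+o(1)$. Multiplying by $q_1(t_\sigma)=q_1(\frac12)+o(1)$ proves the first formula.

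On any fixed window $[t_{-T'},t_{T'}]$, Lemma 1 now gives $\Delta\tilde x_t=a\theta(\zeta v_k+o(1))$. Substituting $t=t_w$ and using (F1) and (F4),
$$\int_{t_{-T'}}^{t_\sigma}Q_t^{-1}\Delta\tilde x_t\,dt=M\zeta\big(I_s(\sigma)-I_s(-T')\big)v_k+o(1).$$
By (F3), the integral over $[0,t_{-T'}]$ is $O(e^{-T'})$, with a constant independent of $T'$. If $s>0$, so is the integral over $[t_{T'},1]$. Letting $T'\to\infty$ proves (8). Finally, $r$ contributes $O(\Gamma_u\theta J)=O(\Gamma_u/a)$ to $\Xi$. $\square$

### 3.3. The Tolerance Threshold

We can now determine the tolerance of the trained model.

**Theorem 1.** *Fix $s>0$ and $\tau>0$. There are $c,C,\eta_0>0$ such that the following hold for $\eta\le\eta_0$.*

1. *$\operatorname{Err}(\varepsilon)\le Ce^{a/2}\varepsilon$ for all $\varepsilon\le e^{-a/2}$.*
2. *If $\Gamma_u\le ca$, then $\operatorname{Err}(Ce^{-a/2})>\tau$.*

*In particular, if $\Gamma_u\le ca$, then*
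$$\varepsilon_\tau\asymp e^{-a/2}.$$

*Proof.* For the first claim, apply Lemma 3 with $\delta=O(a\varepsilon)$. By (F3), $\delta J(1)=O(e^{a/2}\varepsilon)$. Since $Q_1=sI$ and $\|S_1\|=1/s$,
$$\|\tilde x_1-x_1\|\le Ce^{a/2}\varepsilon(1+\|x_0\|).$$
This coupling bounds $W_2$.

For the second, use $L_\theta$ with $\theta=Me^{-a/2}$. By (7) and Markov's inequality, the event $\{\|x_0\|\le2\sqrt N,\ |\zeta|\ge1/8\}$ has probability at least $1/2$. On this event, (5) and (9) give
$$\|\tilde x_1\|\ge\tfrac18sMI_s(\infty)-(2s+R)\sqrt N-o(1)-O(\Gamma_u/a).$$
For every permutation, the Wasserstein distance is at least $(\mathbb E\|\tilde x_1\|^2)^{1/2}-(\mathbb E\|\bar x_1\|^2)^{1/2}$. Choose $M$ large, and then $\eta_0$ and $c$ small. The distance then exceeds $\tau$. $\square$

To compare with [3, Thm. 1], note that $\dot S_t=0$ at $t=1$. By (6), $u_1(\cdot;L)$ is then linear, with an eigenvalue $a+a\coth a\ge2a$. The amplification factor in that theorem is therefore at least $(e^{2a}-1)/(2a)$. It multiplies a filter constant of order at least $a$, so it certifies at best the fourth power of the true threshold.

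The condition $\Gamma_u\le ca$ is sharp up to the constant. Indeed, $u_t(x;\tilde L)=b_t(x)-h(\tilde L)x$ is exactly trained, has $\Gamma_u=O(a)$, and makes the output independent of the graph. A learned field can thus beat the threshold only by being about as sensitive as the filter. The next result shows that any fixed relative mismatch destroys such a cancellation.

**Proposition 1.** *Fix $s,\tau>0$ and $\vartheta\in(0,1]$. Suppose $r_t$ is $\Lambda a\varepsilon$-Lipschitz for every $\varepsilon$-reweighting. Let $u'$ be the exactly trained field obtained by replacing $r$ with $(1-\vartheta)r$. For small $\eta$, at least one of $u$ and $u'$ has tolerance $O(e^{-a/2})$.*

*Proof.* Use $L_\theta$ with $\theta=Me^{-a/2}$, and set $U=\int_0^1Q_t^{-1}r_t(\zeta v_1)\,dt$. Both models have the same $\zeta$. By (8), the Lipschitz assumption and the tail bounds in (F3),
$$\Xi_1=M\zeta I_s(\infty)v_k+U+o(1),\qquad\Xi_1'=M\zeta I_s(\infty)v_k+(1-\vartheta)U+o(1).$$
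Hence
$$\|\Xi_1\|+\|\Xi_1'\|\ge\|\Xi'_1-(1-\vartheta)\Xi_1\|=\vartheta M|\zeta|I_s(\infty)+o(1).$$
As in Theorem 1, taking $M$ large makes one of the two output second moments as large as desired. $\square$

### 3.4. Collapse on Finite Training Sets

Now let $s=0$ and let $\mu$ have finitely many atoms, each of mass at least $\mu_{\min}$. Assume, as holds generically, that $|\langle v_i,y-y'\rangle|\ge\gamma>0$ for all $i\ge2$ and all distinct atoms $y,y'$. The output is the limit of the trajectory as $t\to1$.

**Theorem 2.** *Fix $f\in(0,1)$. There are $c,C,\eta_0>0$ such that the following hold for $\eta\le\eta_0$.*

1. *For each $ce^{-a/2}$-reweighting, the perturbed output equals the nominal output with probability at least $1-f$.*
2. *If $\Gamma_u\le ca$, there is a $Ce^{-a/2}$-reweighting for which, with probability at least $1-f$, the output is one of the two atoms that maximize or minimize $\langle v_k,y\rangle$.*

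*Proof.* Fix $R_0$ with $\Pr(\|x_0\|>R_0)\le f/2$, and assume $\|x_0\|\le R_0$.

*Step 1: good times.* For an atom $y^*$, put $\xi_t=\tilde z_t-S_ty^*$. By (5),
$$\xi_t=x_0+\int_0^t\dot S_{t'}\big(m_{t'}(\tilde z_{t'})-y^*\big)dt'+\Xi_t.\tag{10}$$
For another atom $y$, write $d=y^*-y$. Its posterior weight is at most
$$\mu_{\min}^{-1}\exp\big(-\langle\xi_t,S_td\rangle-\tfrac12\|S_td\|^2\big).$$
Call $t\ge\frac12$ *good* if $\langle\xi_t,S_td\rangle\ge-\frac14\|S_td\|^2$ for every such $d$. Since $\|S_td\|\ge\gamma S_k$, at good times we have $\|m_t-y^*\|\le2R\mu_{\min}^{-1}e^{-\gamma^2S_k^2/4}$. Using $S_k\ge S_i$,
$$\int_{\rm good}\|\dot S_t(m_t-y^*)\|\,dt\le\frac{2R}{\mu_{\min}}\sum_i\int_0^1\dot S_i\,e^{-\gamma^2S_i^2/4}dt=\frac{2\sqrt\pi RN}{\gamma\mu_{\min}}=:C_0.\tag{11}$$

*Step 2: trapping.* Suppose Lemma 3 applies with $\delta=M'ae^{-a/2}\le1$, so that $Z\le Z_0:=e(1+R_0+R\sqrt N)$. Choose $T\ge0$ such that
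$$C_0\le\gamma e^{2T}/16,\qquad M'Z_0e^{-T}\le\gamma/16,\tag{12}$$
and let $a\ge2T+2$. We claim that $\|\xi_{t_T}\|\le\gamma e^{2T}/16$ implies $\tilde x_t\to y^*$.

Since $\dot S_k=a\sinh a/\sinh^2(a(1-t))$, for $t\ge t_T$ we have
$$\|\dot\Xi_t\|\le M'Z_0e^{-a/2}\sinh(a(1-t))\,\dot S_k\le\gamma\dot S_k/16.$$
Any time with $\|\xi_t\|\le\gamma S_k/4$ is good. As long as this inequality holds, (10)–(12) and $S_k\ge e^{2T}$ improve it to $\|\xi_t\|\le3\gamma S_k/16$. By continuity, all of $[t_T,1)$ is good.

The integral in (10) is therefore bounded. As $t\to1$, we have $A_t\to0$. Also $A_t\Xi_t\to0$ by dominated convergence, because $\|A_tA_{t'}^{-1}\|\le1$ for $t'\le t$. Thus $\tilde x_t=B_ty^*+A_t\xi_t\to y^*$.

*Step 3: small perturbations.* Choose $T$ satisfying (12) for $M'=1$, with $R_0+1\le\gamma e^{2T}/16$. The nominal state $z_{t_T}$ has the law of $S_{t_T}\bar x_1+\bar x_0$. With probability at least $1-f/2$, it lies within $R_0$ of $S_{t_T}y^*$ for some atom $y^*$. For small $c$, Lemmas 1 and 3 give $M'\le1$ and $\|\tilde z_{t_T}-z_{t_T}\|\le1$. By Step 2, both trajectories converge to $y^*$.

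*Step 4: collapse.* By (7), $|\zeta|\ge f/4$ with probability at least $1-f/2$. Let $y^*$ maximize $\zeta\langle v_k,y\rangle$. Put $C_1=R_0+2R\sqrt N+C_0+1$, fix $M>8RC_1/(f\gamma)$, and use $L_\theta$ with $\theta=Me^{-a/2}$. This determines $M'=O(M)$.

Choose $T$ satisfying (12), with $MZ_0e^T+C_1\le\gamma e^{2T}/16$. Finally, take $\eta_0$ and $c$ so small that the error in (9) is at most $1$.

For $0\le\sigma\le T$, write $\xi_{t_\sigma}=M\zeta e^\sigma v_k+\xi'$. If all times in $[\frac12,t_\sigma)$ are good, then (9)–(11) give $\|\xi'\|\le C_1$. Hence, for every $d$,
$$\langle\xi_{t_\sigma},S_{t_\sigma}d\rangle\ge S_k(t_\sigma)\big(M|\zeta|\gamma-2RC_1\big)>0.$$
By continuity, all of $[\frac12,t_T]$ is good. Since $|\zeta|\le Z_0$, we obtain $\|\xi_{t_T}\|\le MZ_0e^T+C_1$, and Step 2 applies. $\square$

For heat diffusion, $\lambda_k=\lambda_N$. The perturbed model then returns the two training signals with the most extreme highest-frequency coefficient.

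## 4. Stable Graph Filters and Paths

### 4.1. Solution of the Design Problem

Theorem 1 shows that the tolerance is governed by the gain. To find the gain of the filters in [3], we solve (2).

Let $P_j$ be the Legendre polynomials, with $P_j(1)=1$. Put $n=\lfloor K/2\rfloor$, $n'=\lceil K/2\rceil$, and
$$\mathcal H_K=\sum_{j=1}^{n}\frac1j+\sum_{j=1}^{n'}\frac1j,\qquad F_K(x)=\begin{cases}P_n(x)^2,&K\text{ even},\\[2pt]\dfrac{(P_n(x)+P_{n+1}(x))^2}{2(1+x)},&K\text{ odd}.\end{cases}$$
The refined objective of [6] is
$$C_{\rm IL}(h)=\sup_{0\le\lambda'<\lambda\le2}\frac{\lambda+\lambda'}2\,\frac{|h(\lambda)-h(\lambda')|}{\lambda-\lambda'}.$$

**Theorem 3.** *Let $\eta\in(0,2)$ and $\mathcal H_K\ge\ln(2/\eta)$, which holds whenever $K\ge1.6/\sqrt\eta$. The unique solution of (2) and its optimal value are*
$$h^\star(\lambda)=-\rho^\star\int_0^\lambda\frac{1-F_K(1-w)}{w}\,dw,\qquad\rho^\star=\frac{\ln(2/\eta)}{2\mathcal H_K}.$$
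*This filter decreases from $0$ to $-\frac12\ln(2/\eta)$ on $[0,2]$. If also $\mathcal H_K\ge5$, it minimizes $C_{\rm IL}$ among $\eta$-smoothing filters of all orders.*

*Proof.* Let $V=(P_n+P_{n'})/2$. We use three classical facts [13, 14].

* The Gauss rule ($K$ even) or Gauss–Radau rule ($K$ odd) on $[-1,1]$ has positive weights and is exact up to degree $K-1$. Its nodes are the zeros of $V$: there are $n$ in $(-1,1)$, and one at $-1$ if $K$ is odd.
* We have $\int_{-1}^1\frac{1-P_j(x)}{1-x}dx=2\sum_{i=1}^j\frac1i$.
* For $x\in[-1,1]$, $P_j(x)$ is the average of $\psi^j$ over $\varphi\in[0,\pi]$, where $\psi=x+\mathrm i\sqrt{1-x^2}\cos\varphi$.

Since $|\psi|\le1$ and $|1+\psi|^2\le2(1+x)$, the third fact gives $0\le F_K\le1$ on $[-1,1]$.

Write $F_K=VY$, where $\deg Y=n$ and $Y(1)=1$. Then $1-F_K=(1-V)+V(1-Y)$. As $V$ is orthogonal to polynomials of degree below $n$, the second fact gives
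$$\int_{-1}^1\frac{1-F_K(x)}{1-x}\,dx=\mathcal H_K.$$

*Optimality.* For a feasible $h$, define $F(1-\lambda)=1+\lambda h'(\lambda)/\rho(h)$. Then $F\ge0$ on $[-1,1]$, $F(1)=1$ and $\deg F\le K$. With quadrature nodes $x_j$ and weights $w_j$,
$$\frac{\ln(2/\eta)}{2\rho(h)}\le\frac{-h(2)}{\rho(h)}=\int_{-1}^1\frac{1-F(x)}{1-x}dx=\sum_jw_j\frac{1-F(x_j)}{1-x_j}\le\sum_j\frac{w_j}{1-x_j}=\mathcal H_K.$$
The last equality holds because $F_K$ vanishes at the nodes. Thus $\rho(h)\ge\rho^\star$. Equality forces $F$ to vanish at every node, doubly at the interior ones, so that $F=F_K$.

*Feasibility.* Since $0\le F_K\le1$, the filter $h^\star$ is decreasing and $\rho(h^\star)=\rho^\star\le\frac12$. Therefore
$$h^\star(\lambda)\le h^\star(2)+\tfrac12\ln(2/\lambda)=\tfrac12\ln(\eta/\lambda).$$
The sufficient condition on $K$ follows from $\sum_{j\le n}1/j>\ln(n+\frac12)+\gamma_{\rm E}$ and $2\sqrt2e^{-\gamma_{\rm E}}<1.6$, where $\gamma_{\rm E}$ is Euler's constant.

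*The refined objective.* As observed in [6], the pair $(\lambda',\lambda)=(0,2)$ gives $C_{\rm IL}(h)\ge\frac14\ln(2/\eta)$ for every $\eta$-smoothing $h$. Put $G=-h^\star/\rho^\star$ and $\mathcal H=\mathcal H_K$. It suffices to show that
$$G(\lambda)-G(\lambda')\le\mathcal H\tanh(d/2),\qquad d=\ln(\lambda/\lambda')>0.\tag{13}$$
Factor $F_K(1-\lambda)=\prod_j(1-\lambda/\nu_j)$, with $\nu_j>0$, and let $\chi=\sum_j1/\nu_j$. For $\chi\lambda\le1$, the product lies between $1-\chi\lambda$ and $e^{-\chi\lambda}\le1-\chi\lambda/2$. Hence
$$\tfrac12\min\{\chi\lambda,1\}\le G(\lambda)\le1+\max\{0,\ln(\chi\lambda)\}.$$
For $\mathcal H\ge5$ we have $e^{\mathcal H-3/2}\ge4\mathcal H$. The right side of (13) is at least $\mathcal H-2\mathcal He^{-d}$, and hence at least $\mathcal H-\frac12$ when $d\ge\mathcal H-\frac12$.

For $d\le\mathcal H-\frac12$, concavity then gives $\mathcal H\tanh(d/2)\ge d\ge G(\lambda)-G(\lambda')$. For larger $d$, we may assume $G(\lambda)>\mathcal H-\frac12$ and $G(\lambda')<\frac12$. Then $\chi\lambda\ge4\mathcal H$, so $G(\lambda')\ge\chi\lambda'/2\ge2\mathcal He^{-d}$. Since $G\le\mathcal H$, (13) follows. $\square$

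At a fixed order, Chebyshev polynomials $T_K$ take the place of Legendre polynomials. Put $\varphi_0=\pi/(2K)$ and
$$g_K(\lambda)=-T_K\big(\cos\varphi_0-(1+\cos\varphi_0)\lambda/2\big),\qquad G_K(\lambda)=\int_0^\lambda\frac{g_K(w)}w\,dw.$$

**Proposition 2.** *Fix $K$ and let $h_\eta$ solve (2). As $\eta\to0$, the coefficients of $\eta h_\eta$ converge to those of $-d_KG_K$, where $d_K=\tan(\pi/(4K))/(eK)$. Moreover, $0<G_K<4$ on $(0,2]$.*

*Proof.* Write the argument of $T_K$ as $\cos\varphi$. Then $G_K$ is the integral, starting at $\varphi_0$, of $\sin(K(\varphi-\varphi_0))$ against the weight
$$\frac{\sin\varphi}{\cos\varphi_0-\cos\varphi}=\frac12\cot\frac{\varphi-\varphi_0}2+\frac12\cot\frac{\varphi+\varphi_0}2.$$
On $(\varphi_0,\pi)$, this weight is positive, strictly decreasing and at most $2/(\varphi-\varphi_0)$. The lobes of the integrand thus alternate in sign and shrink. Hence $0<G_K\le2\int_0^\pi\frac{\sin w}w\,dw<4$.

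Differentiation gives $d_KG_K'(0)=d_Kg_K'(0)=1/(2e)$. Fix $d>d_K$. On a fixed neighborhood of zero, $-dG_K/\eta$ lies below the feasible heat filter $-\lambda/(2e\eta)$. Elsewhere it is at most $-c/\eta$. It is therefore feasible for small $\eta$, and $\limsup\eta\rho(h_\eta)\le d_K$.

Let $h_0$ be any limit point of the bounded family $\eta h_\eta$, and put $g=-\lambda h_0'$. Then $|g|\le d_K$. The constraint $h_\eta(e\eta)\le-\frac12$ gives $g'(0)\ge1/(2e)$.

Interpolate $g(\lambda)/\lambda$ at the $K$ points with $\varphi=j\pi/K$, $1\le j\le K$, where $g_K=(-1)^{j-1}$. The $j$th Lagrange polynomial has sign $(-1)^{j-1}$ at zero. Hence $g'(0)\le d_Kg_K'(0)=1/(2e)$, with equality only if $g=d_Kg_K$. This identifies $h_0$. $\square$

Combining these results with Theorem 1 gives the tolerance of each design.

**Corollary 1.** *Fix $s,\tau>0$, and let $\Gamma_u\le ca$ as in Theorem 1. As $\eta\to0$:*

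1. *Every $\eta$-smoothing filter satisfying (4) has $\varepsilon_\tau=O(\eta^{1/4})$.*
2. *For $K\ge1.6/\sqrt\eta$, the solution of (2) has $\varepsilon_\tau\asymp\eta^{1/4}$.*
3. *The weakest feasible heat filter has $\varepsilon_\tau\asymp\exp(-\lambda_N/(4e\eta))$.*
4. *For fixed $K$, and $\Lambda$ large enough, the solutions of (2) have $\varepsilon_\tau=\exp(-(c_K+o(1))/\eta)$, where $c_K=\frac12d_K\max_iG_K(\lambda_i)\in(0,K^{-2})$.*

*Proof.* Item 1 follows from (3). In item 2, $\rho^\star\le\frac12$ and $a\le\frac12\ln(2/\eta)$. In item 3, $h=-\lambda/(2e\eta)$, so $a=\lambda_N/(2e\eta)$ and $\rho(h)\le2a$. In item 4, Proposition 2 shows that $\eta a\to2c_K$ and that $\rho(h_\eta)/a$ stays bounded. Finally, $d_K\le1/(eK^2)$. $\square$

### 4.2. Removing the Bottleneck

The barrier $\eta^{1/4}$ comes from the training paths, and changing them removes it. For $\omega\in(0,1]$, train instead on
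$$\bar x_t^\omega=\big[(1-\omega)I+\omega(A_t+B_t)^{-1}\big]\bar x_t.\tag{14}$$

**Theorem 4.** *Let $s>0$, assume (4), and train exactly on (14). Then the nominal map $x_0\mapsto x_1$ is unchanged, and*
$$\operatorname{Err}(\varepsilon)\le Ca\varepsilon/\omega\qquad\text{for }\varepsilon\le\omega/a.$$
*The expected control energy of the training paths increases by at most $C\omega^2a^2$.*

*Proof.* The bracket in (14) is diagonal and equals $I$ at both endpoints. It multiplies $Q_t$ and $B_t$, and so leaves $S_t$ unchanged. Hence the nominal equation (5) and the output $sz_1$ are unchanged.

We have $s(1+s^2)^{-1/2}\le q_i/(\alpha_i+\beta_i)\le\bar s$. The new scales thus lie between $\omega s(1+s^2)^{-1/2}$ and $\bar s$, and the new $\beta_i$ are at most $1$. The proof of Lemma 3 applies with $J(1)$ replaced by $C/\omega$, which gives the error bound.

The energy is quadratic and $\bar x$ minimizes it. The excess energy of $\bar x^\omega$ is therefore $\omega^2$ times that of $\bar x^1$. In the path $\bar x^1$, coordinate $i$ is a convex combination of its endpoints, with weight
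$$\frac{\beta_i}{\alpha_i+\beta_i}=\frac12+\frac{\tanh(a_i(t-1/2))}{2\tanh(a_i/2)}.$$
The derivative of this weight lies in $[0,1+a/2]$. Hence the expected energy of $\bar x^1$ is $O(a^2)$. $\square$

With $\omega=1$, the tolerance is at least of order $\eta$ for heat diffusion and $1/\ln(1/\eta)$ for $h^\star$. With $\omega=1/a$, a bounded amount of extra energy already gives a tolerance at least of order $a^{-2}$.

## 5. Examples

The values below come from the formulas above; no networks were trained.

**Gaussian signals.** For $p_1=\mathcal N(y,I)$, as in the synthetic test of [3], we have $m_t\equiv y$. If $\Gamma_u=0$, then (5) and (9) give, on $L_\theta$ with $\theta=Me^{-a/2}$,
$$\tilde x_1-x_1=M\zeta I_1(\infty)\,v_k+o(1),\qquad I_1(\infty)=\int_0^\infty\frac{dw}{\sqrt{1+w^4}}\approx1.854.$$

**Filters.** For $\eta=0.1$ and $K=4$, we have $\mathcal H_4=3>\ln20$. The exact solution of (2) is
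$$h^\star(\lambda)=-\tfrac{\ln20}{6}\big(6\lambda-6\lambda^2+3\lambda^3-\tfrac9{16}\lambda^4\big).$$
For $\eta=0.01$, order $15$ suffices in Theorem 3 for both objectives, while the order guaranteed by [6, Prop. 4] is $334$. If $\lambda_N=1.5$, the factor $e^{a/2}$ is then below $3.8$ for $h^\star$ and about $10^6$ for heat diffusion.

## 6. Conclusion

An exactly trained topological flow tolerates graph errors of order $e^{-a/2}$, unless its learned field cancels the error of the filter. Under this law, the filters of [3] improve exponentially on heat diffusion, and they reach the optimal tolerance $\eta^{1/4}$ once their order is at least $1.6/\sqrt\eta$. Rescaled training paths give a tolerance that is polynomial in the gain. The analysis covers deterministic flows, independent coupling and exact training, with constants that depend on the graph and the target. It does not determine how closely a GNN of finite capacity follows this law.
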